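\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\orig}[1]{#1\textnormal{-}\mathcal A}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}

\title{Sharp Bounds on the Strength of Multi-row Aggregation Cuts for Packing and Covering Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much is gained by deriving cuts from more aggregated rows of a packing or covering integer program (IP) in which no coefficient exceeds its right-hand side. Dey, Iroume and Wang showed that the aggregation closure and the original 2-row closure both approximate the 2-aggregation closure, within a factor of $3$ for packing and $2.5$ for covering. Our first results are the exact values of these four factors: $2$ and $3$ for packing, and $3/2$ and $2$ for covering. We then study the worst-case factor between the $r$-aggregation and $k$-aggregation closures of a packing IP. It equals $k$ for $r=1$. When $r$ and $k-r$ tend to infinity, we determine it up to a factor $1+o(1)$, provided that $r^2/k$ has no limit point in $(2,\infty)$. The answer is a staircase: for each fixed integer $d\ge2$, the factor is $(1+o(1))k/d$ throughout the range $k^{1-1/(d-1)}\ll r\ll k^{1-1/d}$.
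\end{abstract}

\section{Introduction}

In the paper \cite{DIW}, Dey, Iroume and Wang compared several ways of deriving cuts from a few rows of an integer program (IP). One may form $k$ non-negative combinations of the constraints and use any inequality valid for the integer hull of this relaxation. All such cuts together define the \emph{$k$-aggregation closure}, introduced by Bodur et al.\ \cite{BDDMP}. Using $k$ constraints of the formulation as they stand gives the weaker \emph{original $k$-row closure}. For sign-pattern IPs, it is shown in \cite{DIW} that the 2-aggregation closure can be arbitrarily stronger than both the 1-aggregation closure and the original 2-row closure. For packing IPs both factors are at most $3$, and for covering IPs they are at most $2.5$. No matching examples are given for these four bounds.

The packing bound comes from a result of \cite{BDDMP}: the LP relaxation is within a factor $k+1$ of the $k$-aggregation closure. That paper also shows that, for packing and for covering, the factor between the original 1-row closure and the 1-aggregation closure is exactly $2$. Analogous bounds for split cuts appear in \cite{BDDM}; see also the survey \cite{DM}. Later work proved that the $k$-aggregation closures of packing and covering polyhedra are polyhedral \cite{DGLZ,PPP,Zhu}. Jozefiak, Shepherd and Weninger \cite{JSW} studied the original multi-row closures under the name \emph{knapsack intersection hierarchy}, and found the order of their integrality gap for all-or-nothing flow in trees.

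The finite bounds in \cite{DIW} are all proved by replacing the weaker closure with the LP relaxation. They therefore give no credit for the cuts in that closure, and they say nothing on how the gain from $k$ aggregated rows falls when cuts from $r<k$ aggregated rows are already present.

We first find the exact values of the four constants. Three of the bounds can be improved, and the fourth is tight. We then treat general $r$ and $k$ for packing IPs. Here the gain stays flat over long ranges of $r$. It is $k$ for $r=1$, about $k/2$ for $1\ll r\le\sqrt{2k}$, about $k/3$ for $k^{1/2}\ll r\ll k^{2/3}$, and so on. In particular, raising $r$ from a large constant to $\sqrt{2k}$ barely improves the worst case. The main tool is a construction of packing IPs with $k$ rows in which any two variables are in conflict, while a single fractional point of large value survives every choice of $r$ aggregations.

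Section \ref{sec:def} contains the definitions and the precise statements, and Section \ref{sec:proofs} contains the proofs.

\section{Definitions and statement of results}\label{sec:def}

\subsection{Definitions}

We write $[n]=\{1,\dots,n\}$, $e_j$ for the $j$th unit vector and $\one$ for the all-ones vector. The integer hull of $P$ is $P^I$. The notation $a\ll b$ means $a/b\to0$. We often regard $z\in\Z^n_+$ as a multiset with $z_j$ copies of \emph{item} $j$.

\subsubsection{Packing and covering IPs}

As in \cite{DIW}, no coefficient may exceed its right-hand side. We scale all right-hand sides to $1$.

\begin{definition}
Let $A\in[0,1]^{m\times n}$. The set $\{x\in\R^n_+\mid Ax\le\one\}$ is a packing polyhedron. The set $\{x\in\R^n_+\mid Ax\ge\one\}$, if non-empty, is a covering polyhedron.
\end{definition}

Our upper bounds hold for real data and our examples are rational. The factors below are therefore the same if, as in \cite{DIW}, only rational data are allowed.

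\begin{remark}\label{rem:hull}
The integer hull of a packing polyhedron is a polyhedron that is down-closed in $\R^n_+$ and contains $0,e_1,\dots,e_n$. The integer hull of a covering polyhedron is an up-closed polyhedron. Real data cause no difficulty: in the first case there are finitely many integer points once zero columns are dropped, and in the second there are finitely many minimal ones. Hence membership in a multiple of the integer hull can be tested with objectives $c\ge0$. In the covering case $c>0$ suffices, by continuity.
\end{remark}

\subsubsection{Closures}

A \emph{multiplier} is a row vector $\lambda\in\R^m_+$ whose entries sum to $1$. For a packing polyhedron $P$, let
\[
P(\lambda^1,\dots,\lambda^k)=\{x\in\R^n_+\mid \lambda^1Ax\le1,\dots,\lambda^kAx\le1\},
\]
and let $P^I(\lambda^1,\dots,\lambda^k)$ be its integer hull. For a covering polyhedron the $k$ inequalities are reversed.

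\begin{definition}
The $k$-aggregation closure and the original $k$-row closure of $P$ are
\[
\A_k(P)=\bigcap_{\lambda^1,\dots,\lambda^k}P^I(\lambda^1,\dots,\lambda^k),
\qquad
\orig{k}(P)=\bigcap_{i_1,\dots,i_k\in[m]}P^I(e_{i_1},\dots,e_{i_k}).
\]
We write $\A(P)$ for $\A_1(P)$. For $1\le r<k$, let $g(r,k)$ be the infimum of all $\alpha$ such that $\A_r(P)\subseteq\alpha\A_k(P)$ for every packing polyhedron $P$.
\end{definition}

A factor is \emph{best possible} if no smaller one is valid for all polyhedra of the given type, with any number of rows and variables.

\subsection{Statement of results}

We begin with covering IPs, for which \cite{DIW} proves both of the following containments with the factor $2.5$.

\begin{theorem}\label{thm:cov}
Every covering polyhedron $P$ satisfies
\[
\A(P)\subseteq\tfrac23\,\A_2(P)\qquad\text{and}\qquad \orig{2}(P)\subseteq P\subseteq\tfrac12\,\A_2(P).
\]
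The factor $3/2$ for $\A(P)$ and the factor $2$ for $\orig{2}(P)$ are best possible.
\end{theorem}

For packing IPs we can make the same two comparisons exactly for every $k$. The containment in part (ii) is due to \cite{BDDMP}; what is new there is the example.

\begin{theorem}\label{thm:pack}
Let $k\ge2$.
\begin{enumerate}
\item[(i)] $g(1,k)=k$.
\item[(ii)] For every $r\ge1$, the factor $k+1$ in the containment $\orig{r}(P)\subseteq(k+1)\A_k(P)$ for packing polyhedra is best possible.
\end{enumerate}
\end{theorem}

Table \ref{tab} compares the case $k=2$ with the earlier bounds.

\begin{table}[ht]
\centering
\caption{Worst-case factors, with no restriction on the number of rows.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
 & \multicolumn{2}{c}{Packing} & \multicolumn{2}{c}{Covering}\\
 & bound in \cite{DIW} & exact value & bound in \cite{DIW} & exact value\\
\hline
$\A(P)$ versus $\A_2(P)$ & $3$ & $2$ & $2.5$ & $1.5$\\
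$\orig{2}(P)$ versus $\A_2(P)$ & $3$ & $3$ & $2.5$ & $2$\\
\hline
\end{tabular}
\end{table}

Our main result concerns general $r$. Put $\rho=r/k$. Let $\varphi$ be the function on $[0,\infty)$ that equals $\rho^d$ at each integer $d$ and is linear between consecutive integers. Since $\varphi$ is decreasing and $k\varphi(1)=r\ge1$, there is a unique $D=D(r,k)$ with
\begin{equation}\label{eq:D}
k\,\varphi(D)=D,
\end{equation}
and $D\ge1$.

\begin{theorem}\label{thm:main}
Let $r=r(k)$ satisfy $r\to\infty$ and $k-r\to\infty$ as $k\to\infty$. Then $g(r,k)\ge(1-o(1))k/D$. If moreover $r^2/k$ has no limit point in the open interval $(2,\infty)$, then
\[
g(r,k)=(1+o(1))\,\frac kD.
\]
\end{theorem}

Equation \eqref{eq:D} has a simple meaning. In our examples a variable almost fills $D$ rows on average, so the fractional point can have total mass $k/D$. A random set of $r$ rows detects the conflicts among those variables whose full rows it contains. These carry a fraction of about $\varphi(D)$ of the mass, and this part cannot exceed $1$.

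\begin{corollary}\label{cor}
Let $k\to\infty$.
\begin{enumerate}
\item[(i)] Fix an integer $d\ge2$. If $k^{1-1/(d-1)}\ll r\le d^{1/d}k^{1-1/d}$, then $g(r,k)=(1+o(1))k/d$.
\item[(ii)] If $r=k^{1-o(1)}$ and $k-r\to\infty$, then $g(r,k)=(1+o(1))L/\ln L$, where $L=k\ln(k/r)$.
\end{enumerate}
\end{corollary}

Theorem \ref{thm:main} also describes the transition from $k/d$ to $k/(d+1)$ for every $d\ge3$. The excluded window is the transition from $k/2$ to $k/3$, where we do not know whether the lower bound is sharp. We also do not determine the leading constant for fixed $r\ge2$ or for fixed $k-r$.

\section{Proofs}\label{sec:proofs}

The following observation reduces the comparison of $\A_r$ with $\A_k$ to polyhedra with $k$ rows.

\begin{observation}\label{obs}
If $P$ is a packing (resp.\ covering) polyhedron, then so is $Q=P(\lambda^1,\dots,\lambda^k)$. Every aggregation of the rows of $Q$ is an aggregation of the rows of $P$, so $\A_r(P)\subseteq\A_r(Q)$. Hence, if $\A_r(Q)\subseteq\alpha Q^I$ for all $Q$ with $k$ rows, then $\A_r(P)\subseteq\alpha\A_k(P)$ for all $P$. Conversely, $\A_k(Q)=Q^I$ whenever $Q$ has $k$ rows.
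\end{observation}

\subsection{Proof of Theorem \ref{thm:cov}}

In the next three propositions, $Q=\{x\in\R^n_+\mid ax\ge1,\ bx\ge1\}$ is a covering polyhedron with two rows. The first proof uses two roundings from the appendix of \cite{DIW}, but takes a convex combination of them.

\begin{proposition}\label{prop:two}
$Q\subseteq\frac12Q^I$.
\end{proposition}

\begin{proof}
It is enough to show $2x\in Q^I$ for a vertex $x$ of $Q$. At most two coordinates of $x$ are non-zero. Ignoring the others, write $x=(p,q)$ with $0\le p\le q$. We have $p+q\ge1$. If $p\ge1/2$, then $\lceil x\rceil\le2x$ and we are done.

Let $p<1/2$ and $y=q/(1-p)$. The first variable contributes at most $p$ to each row, so $(0,\lceil y\rceil)$ is feasible. So is $(1,\lceil q\rceil)$. Their combination with weights $1-2p$ and $2p$ is $(2p,\xi)$, where $\xi=(1-2p)\lceil y\rceil+2p\lceil q\rceil$. We check that $\xi\le2q$.
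\begin{itemize}
\item If $q\le1$, then $y\le2$ and $\xi\le2-2p\le2q$.
\item If $q>1$ and $y\le2$, then $\xi\le2<2q$.
\item If $y>2$, then $\xi\le1+(1-2p^2)y$, so $2q-\xi\ge(1-2p+2p^2)y-1\ge y/2-1>0$.\qedhere
\end{itemize}
\end{proof}

Now fix $c>0$ such that every integer point of $Q$ has cost $cz\ge3$, and let
\[
f(y)=\min\{cz\mid z\in\Z^n_+,\ az\ge y\}.
\]

\begin{proposition}\label{prop:cheaprow}
If $f(1/2)\le1$ and $f(1)\le4/3$, then $cx\ge2$ for all $x\in\A(Q)$.
\end{proposition}

\begin{proof}
Let $\theta=\sup_{0<y\le1}\max\{f(y)-1,0\}/y$, which is finite. We claim that
\begin{equation}\label{eq:covcut}
cz\ge2+\theta(az-1)\qquad\text{for all }z\in\Z^n_+\text{ with }bz\ge1.
\end{equation}
This inequality is then valid for $\A(Q)$, and together with $ax\ge1$ it gives the result.

If $az=1-y<1$, then $z$ can be made feasible at additional cost $f(y)$. Hence $cz\ge3-f(y)\ge2-\theta y$.

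Suppose that $az\ge1$, so that $cz\ge3$. Take any $y\le1$ with $f(y)=1+\psi>1$. Then $y>1/2$ and $\psi\le1/3$. Writing $az=1+ty$, we must show that $cz\ge2+\psi t$. This is clear if $t\le3$, so let $t>3$.

Let $L$ be the number of items of $z$ with $a_j\ge y$. Each of them costs at least $1+\psi$. Partition the other items into as few groups as possible, say $G$, each of $a$-weight less than $y$. Any two groups together have weight at least $y$, and so cost at least $1+\psi$. Put $N=2L+G$ if $G\ne1$, and $N=2L$ if $G=1$. In both cases $cz\ge(1+\psi)N/2$.

If $G\ne1$, then $(t+1)y\le az\le L+Gy\le Ny$. If $G=1$, then $L\ge1$ and $ty\le L-1+y\le(N-1)y$. Thus $N\ge t+1$, and so $N\ge5$. It follows that
\[
cz-2-\psi t\ \ge\ \frac{(1+\psi)N}2-2-\psi(N-1)\ =\ \frac{(1-\psi)N}2-2+\psi\ \ge\ \frac{1-3\psi}2\ \ge\ 0.
\]
This proves \eqref{eq:covcut}.
\end{proof}

\begin{proposition}\label{prop:threehalves}
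$\A(Q)\subseteq\frac23Q^I$.
\end{proposition}

\begin{proof}
By Remark \ref{rem:hull}, it suffices to show that $cx\ge2$ on $\A(Q)$ for $c$ as above. Call $z\in\Z^n_+$ \emph{cheap} if $cz<2$. Let $\sigma$ and $\tau$ be the maxima of $az$ and $bz$, respectively, over all $z\in\Z^n_+$ with $cz\le1$.

Suppose first that some cheap $z$ has $az>1+\sigma$. No item of $z$ costs more than $1$, since otherwise the remaining items would cost less than $1$ and we would have $az\le1+\sigma$. Order the items and split $z$ into three parts: the longest prefix of cost at most $1$, the next item, and the rest. Each part costs at most $1$, and so has $a$-weight at most $\sigma$. Therefore any two parts together have weight more than $1$. The two cheapest parts show that $f(1)\le4/3$, and the heaviest part shows that $f(1/2)\le1$. Proposition \ref{prop:cheaprow} now applies. The case of a cheap $z$ with $bz>1+\tau$ is symmetric.

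So assume that $az\le1+\sigma$ and $bz\le1+\tau$ for all cheap $z$. A cheap point cannot be made feasible at additional cost at most $1$. Hence, for cheap $z$,
\[
az\ge1\ \Rightarrow\ bz<1-\tau,\qquad\qquad bz\ge1\ \Rightarrow\ az<1-\sigma.
\]
There are finitely many cheap points, so all these statements remain true for some $\sigma'>\sigma$ and $\tau'>\tau$ in place of $\sigma$ and $\tau$. Then every cheap point violates the aggregated constraint $\tau'(az-1)+\sigma'(bz-1)\ge0$. Thus $cx\ge2$ is an aggregation cut.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
The first containment follows from Proposition \ref{prop:threehalves} and Observation \ref{obs}. For the second, apply Proposition \ref{prop:two} to every $P(\lambda^1,\lambda^2)\supseteq P$. It remains to give the examples.

For $n\ge2$, let $\delta_j=(4j-2n-1)/(4n)\in(-\frac12,\frac12)$, and let $P$ have the two rows
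\[
\sum_{j=1}^n(\tfrac12+\delta_j)x_j\ge1,\qquad\sum_{j=1}^n(\tfrac12-\delta_j)x_j\ge1.
\]
Since $\delta_j+\delta_l$ is never zero, $\one^\top x\ge3$ on $P^I=\A_2(P)$. If $\lambda_1\ge\lambda_2$, then $P(\lambda)$ contains $e_j+e_{n+1-j}$ for all $j\in[n]$. If $\lambda_1\le\lambda_2$, it contains $e_j+e_{n-j}$ for all $j\in[n-1]$. In both cases $\frac2{n-1}\one$ dominates the average of these points, so it lies in $\A(P)$. Its value tends to $2$ as $n\to\infty$. Hence $3/2$ is best possible.

For $m\ge3$, let $P\subseteq\R^m$ have the rows $\sum_{j\ne i}x_j\ge1$, $i\in[m]$. Their average yields the cut $\one^\top x\ge2$. Any two rows are satisfied by at least $m-2$ unit vectors, so $\frac1{m-2}\one\in\orig{2}(P)$. Its value tends to $1$ as $m\to\infty$. Hence $2$ is best possible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pack}}

We first give the construction behind all our lower bounds on $g(r,k)$, in the generality needed for Theorem \ref{thm:main}.

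Let $I_1,I_2$ be disjoint non-empty finite sets and $I=I_1\cup I_2$. Let $V_p$, $p\in I$, be pairwise disjoint subsets of $[k]$, called \emph{sides}. For $a\in\{1,2\}$, a \emph{block of type $a$} consists of exactly one element from each side $V_p$ with $p\in I_a$. The sides indexed by $I_1$ are non-empty. Those indexed by $I_2$ may be empty, in which case there are no blocks of type 2. Let $\B$ be the set of all blocks, and give each block a weight $w_B>0$.

For $S\subseteq[k]$, an \emph{$S$-matching} is a family of pairwise disjoint blocks of which at most one is contained in $S$. With $M$ ranging over the $S$-matchings, let
\[
\chi(S)=\min\Big\{\sum_My_M\ \Big|\ y\ge0,\ \sum_{M\ni B}y_M\ge w_B\ \ \forall B\in\B\Big\}.
\]
A single block is an $S$-matching, so $\chi(S)\le W:=\sum_Bw_B$.

\begin{proposition}\label{prop:construction}
Let $1\le r<k$, and let $\bar\chi$ be the average of $\chi(S)$ over all $r$-subsets $S$ of $[k]$. Then $g(r,k)\ge W/\bar\chi$.
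\end{proposition}

\begin{proof}
Each variable will almost fill the rows of one block and have tiny coefficients in the other rows. A \emph{position} in $\Z^I$ sets the size of these tiny terms on each side, and so decides in which rows two variables conflict. A \emph{level} puts the rows on very different scales, so that an aggregated row usually behaves like a single original row.

\medskip\noindent\emph{Step 1: positions.}
Fix a bijection $\kappa:\B\to[\nu]$, and write $t(I_a)=\sum_{p\in I_a}t_p$. For a block $B$ of type $a$, let
\[
C_B=\{t\in\Z^I\mid t(I_1)\equiv\kappa(B)\ (\mathrm{mod}\ \nu),\ \ t(I_1)-t(I_2)=a-1\}.
\]
Each $C_B$ is a coset of the lattice $\Lambda=\{t\in\Z^I\mid t(I_1)=t(I_2)\equiv0\ (\mathrm{mod}\ \nu)\}$. We need two properties.
\begin{enumerate}
\item[(a)] Let $B\ne B'$, $t\in C_B$ and $t'\in C_{B'}$. Then $B$ meets a side $V_p$ with $t_p<t'_p$, or $B'$ meets a side $V_p$ with $t'_p<t_p$.
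\item[(b)] For every $S$-matching $M$ there are points $t^B\in C_B$, $B\in M$, such that $t^B_p\ge t^{B'}_p$ whenever $B,B'\in M$ and $B\cap S\cap V_p\ne\emptyset$.
\end{enumerate}
To prove (a), suppose first that both blocks have type $a$. Then $t(I_a)\not\equiv t'(I_a)$ modulo $\nu$. So $t_p\ne t'_p$ for some $p\in I_a$, and both blocks meet $V_p$. If $B$ has type 1 and $B'$ has type 2, then the failure of (a) would give $0=t(I_1)-t(I_2)\ge t'(I_1)-t'(I_2)=1$.

To prove (b), if some $B_0\in M$ is contained in $S$, choose $\tau\in C_{B_0}$ and put $t^{B_0}=\tau$. Otherwise choose any $\tau\in\Z^I$. Every other block $B\in M$, say of type $a$, has an element outside $S$. Let $V_p$ be the side of this element, and pick any $p'\in I\setminus I_a$. By lowering the coordinates $p$ and $p'$ of $\tau$, we can give $(t(I_1),t(I_2))$ any pair of sufficiently negative integer values. In particular we can reach a point $t^B\in C_B$. Now $t^B\le\tau$ for all $B\in M$, with equality on every side that meets $B\cap S$. This proves (b).

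\medskip\noindent\emph{Step 2: the instance.}
Fix $\eta>0$, a point $o^B\in C_B$ for each block, and points $t^B$ as in (b) for each of the finitely many pairs $(S,M)$. Let $T\subseteq\Lambda$ be a box with respect to a basis of $\Lambda$. Take it so large that, for each pair $(S,M)$, all but at most $\eta|T|/k$ points $u\in T$ satisfy
\begin{equation}\label{eq:interior}
t^B+u\in o^B+T\qquad\text{for all }B\in M.
\end{equation}
Let the positive integer $H$ bound the absolute values of all coordinates in the sets $o^B+T$. Put $R=2k$ and $K=k^2R^{2H}$. Let $\pi_1,\pi_2,\dots$ run through all permutations of $[k]$ with period $k!$, and let $N$ be a large integer.

There is one variable for each triple $(\ell,B,t)$ with $\ell\in[N]$, $B\in\B$ and $t\in o^B+T$. We call $\ell$ its level. For a row $i\in[k]$, let $h_i(\ell,t)=t_p$ if $i\in\pi_\ell(V_p)$, and $h_i(\ell,t)=0$ if there is no such $p$. Define
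\[
\gamma_{i\ell}=\delta K^{i\ell},\qquad \varepsilon_i(\ell,t)=\gamma_{i\ell}R^{h_i(\ell,t)},
\]
where the rational $\delta>0$ is so small that $\gamma_{i\ell}R^H<1/2$ for all $i$ and $\ell$. Let $P$ be the packing polyhedron with $k$ rows and coefficients
\[
A_{i,(\ell,B,t)}=\begin{cases}1-\varepsilon_i(\ell,t)&\text{if }i\in\pi_\ell(B),\\ \varepsilon_i(\ell,t)/k&\text{otherwise.}\end{cases}
\]

\medskip\noindent\emph{Step 3: $\one^\top x\le1$ is valid for $P^I$.}
We show that any two items $(\ell,B,t)$ and $(\ell',B',t')$, possibly equal, together violate a row. If $\pi_\ell(B)$ and $\pi_{\ell'}(B')$ share a row, then both coefficients in that row exceed $1/2$. Otherwise it suffices to find, possibly after exchanging the two items, a row $i\in\pi_\ell(B)$ with $\varepsilon_i(\ell',t')>k\,\varepsilon_i(\ell,t)$. If $\ell<\ell'$, any row of $\pi_\ell(B)$ will do, because $KR^{-2H}>k$. If $\ell=\ell'$, then $B\ne B'$ and (a) provides such a row, because $R>k$.

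\medskip\noindent\emph{Step 4: leading rows.}
Fix arbitrary multipliers $\lambda^1,\dots,\lambda^r$, and let $P'=P(\lambda^1,\dots,\lambda^r)$. The \emph{leading row} of a multiplier $\lambda$ at level $\ell$ is the largest index $i^*$ that maximizes $\lambda_i\gamma_{i\ell}$. Call level $\ell$ \emph{clear} if each of the $r$ multipliers satisfies
\begin{equation}\label{eq:clear}
\lambda_{i^*}\gamma_{i^*\ell}\ge K\lambda_i\gamma_{i\ell}\qquad\text{for all }i\ne i^*.
\end{equation}
For $i\ne i'$ in the support of $\lambda$, the quantity $\log_K\big(\lambda_i\gamma_{i\ell}/(\lambda_{i'}\gamma_{i'\ell})\big)$ is an affine function of $\ell$ with slope $i-i'$. It lies in $(-1,1)$ for at most two levels. Hence at most $rk^2$ levels are not clear.

Each leading row is non-decreasing in $\ell$. So $[N]$ splits into at most $rk$ intervals on which all $r$ leading rows are constant. For each interval, fix an $r$-set $S^*$ containing these rows, and put $S_\ell=\pi_\ell^{-1}(S^*)$ for the levels $\ell$ in it. Over any $k!$ consecutive levels of an interval, $S_\ell$ takes each $r$-set equally often. Therefore
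\begin{equation}\label{eq:avg}
\sum_{\ell\in[N]}\chi(S_\ell)\le N\bar\chi+rk\cdot k!\,W.
\end{equation}

\medskip\noindent\emph{Step 5: integer points of $P'$.}
Let $\ell$ be clear, let $M$ be an $S_\ell$-matching, and let $u\in T$ satisfy \eqref{eq:interior} for the pair $(S_\ell,M)$. Let $z$ consist of the items $(\ell,B,t^B+u)$, $B\in M$. We claim that $z\in P'$.

Let $\sigma_i=1-(Az)_i$ be the slack of row $i$. The blocks of $M$ are disjoint and $|M|\le k$, so $\sigma_i\ge-\gamma_{i\ell}R^H$ for every $i$. Now let $i\in S^*$. If $i$ lies in none of the sets $\pi_\ell(B)$, $B\in M$, then $\sigma_i\ge1/2$. If $i\in\pi_\ell(B)$, put $\varepsilon=\varepsilon_i(\ell,t^B+u)$. By (b), each of the other items contributes at most $\varepsilon/k$ to row $i$, so $\sigma_i\ge\varepsilon/k$. In both cases $\sigma_i\ge\gamma_{i\ell}R^{-H}/k$. By \eqref{eq:clear}, each of our multipliers satisfies
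\[
\sum_i\lambda_i\sigma_i\ \ge\ \lambda_{i^*}\gamma_{i^*\ell}\Big(\frac{R^{-H}}k-\frac{kR^H}K\Big)=0.
\]
This proves the claim.

\medskip\noindent\emph{Step 6: the fractional point.}
Let $\bar x_{(\ell,B,t)}=w_B$. Take $\ell$ and $M$ as in Step 5, and consider the variables of level $\ell$ whose block lies in $M$. As $u$ varies, the points $z$ have disjoint supports and cover all but at most $\eta|T|$ of these variables. We cover the rest by unit vectors. Thus the indicator vector of these variables is a sum of at most $(1+\eta)|T|$ integer points of $P'$.

It follows that the part of $\bar x$ on a clear level $\ell$ is dominated by a non-negative combination of integer points of $P'$, of total weight at most $(1+\eta)|T|\chi(S_\ell)$. On any other level, unit vectors of total weight $|T|W$ suffice. By \eqref{eq:avg}, the total weight over all levels is at most
\[
\Gamma=(1+\eta)|T|\big(N\bar\chi+rk\cdot k!\,W+rk^2W\big).
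\]
By Remark \ref{rem:hull}, $\bar x/\Gamma$ lies in the integer hull of $P'$. Neither $\bar x$ nor $\Gamma$ depends on the multipliers, so $\bar x/\Gamma\in\A_r(P)$. Since $\A_k(P)=P^I$, Step 3 gives $g(r,k)\ge\one^\top\bar x/\Gamma=N|T|W/\Gamma$. Now let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pack}]
(i) Take $I_1=\{1\}$, $I_2=\{2\}$, $V_1=[k]$, $V_2=\emptyset$ and unit weights. The blocks are the $k$ singletons, and together they form an $S$-matching whenever $|S|=1$. Proposition \ref{prop:construction} gives $g(1,k)\ge k$.

For the upper bound we group the columns by their largest entry, a device from vector bin packing \cite{FL}. Let $Q$ have $k$ rows and let $x\in\A(Q)$. Assign each column to one row in which it attains its maximum, and let $x^i$ be the part of $x$ on the columns assigned to row $i$. Since $Q^I(e_i)$ is down-closed, $x^i$ is a convex combination of integer points that satisfy row $i$ and use only these columns. Such points satisfy all rows. Hence $x=\sum_ix^i\in kQ^I$, and Observation \ref{obs} gives $g(1,k)\le k$.

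(ii) Take variables $x_{i,p}$ for $i\in[k]$ and $p\in[N]$, and abbreviate $y_i=\sum_px_{i,p}$. For each $p\in[N]$, let $P$ have the $k$ rows
\[
\tfrac12y_1+\tfrac12x_{1,p}\le1,\qquad\qquad y_i+\sum_{l<i}x_{l,p}\le1\quad(2\le i\le k).
\]
Averaging over $p$ gives the $k$ aggregated rows $\frac{N+1}{2N}y_1\le1$ and $y_i+\frac1N\sum_{l<i}y_l\le1$ for $i\ge2$. Their integer solutions contain at most one item, as one sees from the largest $i$ with $y_i>0$. Hence $\one^\top x\le1$ on $\A_k(P)$.

The point $z^p=2e_{1,p}+\sum_{i\ge2}e_{i,p}$ satisfies every row that belongs to an index $p'\ne p$. So, given any $r$ rows, all but at most $r$ of the points $z^p$ satisfy them. Each remaining point is a sum of $k+1$ unit vectors. Therefore $\frac1{N+rk}\sum_pz^p\in\orig{r}(P)$. Its value tends to $k+1$ as $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For the lower bound, we specialize Proposition \ref{prop:construction}.

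\begin{proposition}\label{prop:lower}
Let $d\ge2$, $q_1\ge1$ and $q_2\ge0$ be integers with $dq_1+(d+1)q_2\le k$. Then
\begin{equation}\label{eq:low1}
g(r,k)\ge\frac{q_1+q_2}{1+q_1\rho^d+q_2\rho^{d+1}}.
\end{equation}
Suppose also that $dr<q_1$. Let $V_1,\dots,V_d$ be disjoint $q_1$-subsets of $[k]$, let $S$ be a uniformly random $r$-subset of $[k]$, and let $Y=q_1\prod_{p=1}^d(|S\cap V_p|/q_1)$. Then
\begin{equation}\label{eq:low2}
g(r,k)\ge\frac{q_1+q_2}{(1-dr/q_1)^{-1}\,\E\max\{1,Y\}+q_2\rho^{d+1}}.
\end{equation}
\end{proposition}

\begin{proof}
Use $d$ sides of size $q_1$ for type 1 and $d+1$ sides of size $q_2$ for type 2. Let $M$ be a uniformly random partition of the union of the sides into blocks, and let $w_B=\Pr[B\in M]$. Then $W=q_1+q_2$. The blocks of type 1 contained in $S$ have total weight $Y$. Let $Y'$ be the corresponding weight for type 2. A fixed set of size $h$ lies in $S$ with probability at most $\rho^h$, so $\E Y\le q_1\rho^d$ and $\E Y'\le q_2\rho^{d+1}$.

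Fix $S$. Delete from $M$ all blocks contained in $S$, and cover these blocks one at a time. This shows that $\chi(S)\le1+Y+Y'$, which gives \eqref{eq:low1}.

For \eqref{eq:low2}, choose independently of $M$ at most one block $B_0\subseteq S$ of type 1, each with probability $w_{B_0}/\max\{1,Y\}$. Delete from $M$ the blocks that are contained in $S$ or meet $B_0$, and add $B_0$. The result is an $S$-matching. The blocks of type 1 through a given row have total weight at most $1$. Since $d\ge2$, those contained in $S$ have total weight at most $r/q_1$. Hence any fixed block meets $B_0$ with probability at most $dr/q_1$, and a block $B\not\subseteq S$ appears with probability at least $(1-dr/q_1)w_B$. Covering the blocks of type 2 contained in $S$ one at a time, we get $\chi(S)\le(1-dr/q_1)^{-1}\max\{1,Y\}+Y'$.
\end{proof}

For the upper bound, fix a packing polyhedron $Q=\{x\ge0\mid Ax\le\one\}$ with $k$ rows, a point $x\in\A_r(Q)$, and $c\ge0$ with $cz\le1$ for all integer points $z$ of $Q$. In particular $c_j\le1$. By Observation \ref{obs} and Remark \ref{rem:hull}, an upper bound on $cx$ that depends only on $r$ and $k$ is an upper bound on $g(r,k)$. Let
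\[
B_j=\{i\in[k]\mid A_{ij}>1/2\},\qquad\qquad\beta(s,h)=\binom kh\Big/\binom sh .
\]
A set of size at most $h$ lies in a random $s$-subset of $[k]$ with probability at least $1/\beta(s,h)$.

\begin{proposition}\label{prop:big}
We have $\sum_j|B_j|x_j\le k$. For $0\le h\le r$, we have
\[
\sum_{j:\ c_j>1/2,\ |B_j|\le h}x_j\le\beta(r,h).
\]
\end{proposition}

\begin{proof}
Row $i$ yields the cut $\sum_{j:\,i\in B_j}x_j\le1$. Summing over $i$ gives the first inequality.

Let $|S|=r$. Two items with $c_j>1/2$ and $B_j\subseteq S$ have total value more than $1$, and together they satisfy all rows outside $S$. So they violate a row in $S$. Hence the variables with $c_j>1/2$ and $B_j\subseteq S$ sum to at most $1$ on $\A_r(Q)$. Averaging over $S$ gives the second inequality.
\end{proof}

The next proposition controls columns with few large entries, whatever their value. It uses $s$ original rows, and spends the other $r-s$ aggregations on limiting the overload in all remaining rows. The sampling step is in the spirit of the rounding of column-sparse packing IPs \cite{BKNS,CQT}.

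\begin{proposition}\label{prop:few}
Let $0\le h\le s<r$ and $h\le k/2$. Put $\beta=\beta(s,h)$ and $U=\lceil(k-s)/(r-s)\rceil$. Then
\[
\sum_{j:\ |B_j|\le h}c_jx_j\le4\beta+12\sqrt{U\beta(k-s)}.
\]
\end{proposition}

\begin{proof}
For an $s$-set $S$, partition $[k]\setminus S$ into $r-s$ non-empty groups of size at most $U$. Let $Q_S$ be defined by the rows in $S$ and the average of the rows in each group. Then $x\in Q_S^I$, and $(Az)_i\le U$ for all $z\in Q_S$ and all $i$. Write $L_S(z)=\sum_{i\notin S}(Az)_i$. We claim that every integer $z\in Q_S$ that uses only columns with $B_j\subseteq S$ satisfies
\begin{equation}\label{eq:sample}
cz\le4+8\sqrt{U L_S(z)}.
\end{equation}

Suppose not. Keep each item of $z$ independently with probability $\xi=4/(cz)<1$. The value of the sample has mean $4$ and variance at most $4$. By Chebyshev's inequality, it is at most $1$ with probability at most $4/9$.

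Let $\Phi$ be the sum of $A_{ij}A_{ij'}$ over all rows $i\notin S$ and all ordered pairs of distinct sampled items $j,j'$, where copies count as distinct. Then
\[
\E\Phi\le\xi^2\sum_{i\notin S}(Az)_i^2\le\xi^2UL_S(z)<\tfrac14.
\]
The sample satisfies the rows in $S$. If it has load $y>1$ in a row outside $S$, where all its entries are at most $1/2$, then $\Phi\ge y(y-\frac12)>\frac12$. By Markov's inequality, this has probability less than $1/2$. So some sample is feasible and has value more than $1$, a contradiction. This proves \eqref{eq:sample}.

Now let $S$ be uniformly random, and put $p_j=\Pr[B_j\subseteq S]$. Define $x^S_j=x_j/(\beta p_j)$ if $|B_j|\le h$ and $B_j\subseteq S$, and $x^S_j=0$ otherwise. Then $0\le x^S\le x$, so $x^S$ is a convex combination of integer points to which \eqref{eq:sample} applies. By concavity, $x^S$ satisfies \eqref{eq:sample} as well.

Let $V$ be the sum that we wish to bound. Then $\E[cx^S]=V/\beta$. For $|B_j|\le h$ we have $\Pr[i\notin S\mid B_j\subseteq S]\le(k-s)/(k-h)\le2(k-s)/k$. Since $\sum_i(Ax)_i\le k$, it follows that $\E L_S(x^S)\le2(k-s)/\beta$. Jensen's inequality gives $V/\beta\le4+8\sqrt{2U(k-s)/\beta}$, which implies the result.
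\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $X=k/D=1/\varphi(D)$. Since $\rho^D\le\varphi(D)\le\rho^{D-1}$, we have
\begin{equation}\label{eq:X}
(k/r)^{D-1}\le X\le(k/r)^D.
\end{equation}
Also, for every integer $d\ge0$,
\begin{equation}\label{eq:hat}
D=k\varphi(D)\ge(1-|D-d|)\,k\rho^d.
\end{equation}
With $d=1$ this gives $D\ge(2-D)r$, so $D\ge2-o(1)$. It suffices to prove each assertion along subsequences on which $D$ tends to a limit $D_0\in[2,\infty]$.

\medskip\noindent\emph{Case 1: $D_0<\infty$.} Here $X\to\infty$, so \eqref{eq:X} shows that $\rho\to0$.

For the lower bound, let $d=\lfloor D_0\rfloor\ge2$ and $f=D_0-d$. Apply \eqref{eq:low2} with
\[
q_1=\lfloor(1-f)k/D_0\rfloor,\qquad q_2=\lfloor fk/D_0\rfloor.
\]
These satisfy $dq_1+(d+1)q_2\le k$. By \eqref{eq:hat}, $q_1\rho^d\le1+o(1)$. Since $q_1=\Theta(k)$, both $q_2\rho^{d+1}$ and $dr/q_1$ tend to $0$. Write $Y=q_1\rho^d\prod_pZ_p$, where $Z_p=|S\cap V_p|/(\rho q_1)$. Each $Z_p$ is a scaled hypergeometric variable with mean $1$ and variance $O(1/r)$, and $Z_p\le k/q_1=O(1)$. Hence $\E\max\{1,Y\}\to1$, and $g(r,k)\ge(1-o(1))k/D_0$.

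For the upper bound, let instead $d=\lceil D_0\rceil-1\ge1$, so that $d<D_0\le d+1$. Since $\rho\to0$, we have $\varphi(D)/\rho^d\to d+1-D_0$. By \eqref{eq:D},
\begin{equation}\label{eq:limit}
\frac{(k/r)^d}k\longrightarrow\frac{d+1-D_0}{D_0}.
\end{equation}
In particular $(k/r)^{d-1}=o(k)$. If $2<D_0<3$, then $r^2/k\to D_0/(3-D_0)\in(2,\infty)$, which is excluded by hypothesis. So either $d\ge3$ or $D_0=d+1$.

Put $h=\lfloor d/2\rfloor$. In both cases $(k/r)^{h+1}=o(k)$. Indeed, if $d\ge3$ then $h+1\le d-1$, and if $D_0=d+1$ then $h+1\le d$ and the limit in \eqref{eq:limit} is $0$. We divide the columns into three classes.
\begin{itemize}
\item Columns with $|B_j|\le h$. Apply Proposition \ref{prop:few} with $s=\lfloor r/2\rfloor$. Here $U\beta=O((k/r)^{h+1})=o(k)$, so these columns contribute $o(k)$ to $cx$.
\item Columns with $h<|B_j|\le d-1$ and $c_j>1/2$. By Proposition \ref{prop:big}, they contribute $O((k/r)^{d-1})=o(k)$.
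\item All other columns. As $h+1\ge(d+1)/2$, these satisfy $c_j\le|B_j|/(d+1)$, unless $|B_j|=d$ and $c_j>1/2$. In that event $c_j\le(|B_j|+1)/(d+1)$.
\end{itemize}
Apply both parts of Proposition \ref{prop:big} to the last class. Since $\beta(r,d)=(1+o(1))(k/r)^d$, \eqref{eq:limit} gives
\[
cx\le\frac{k+\beta(r,d)}{d+1}+o(k)=\frac k{D_0}+o(k).
\]

\medskip\noindent\emph{Case 2: $D_0=\infty$.} For large $k$, \eqref{eq:X} gives $\ln X\ge\frac D2\cdot\frac{k-r}k$, that is, $k-r\le2X\ln X$. Hence $X\to\infty$. Also $k/r=X^{o(1)}$ by \eqref{eq:X}, and therefore $D=k/X=o(r)$. Fix $0<\eta\le1/4$.

For the lower bound, apply \eqref{eq:low1} with $d=\lceil(1+\eta)D\rceil$, $q_1=\lfloor k/d\rfloor$ and $q_2=0$. By \eqref{eq:X}, $q_1\rho^d\le X^{-\eta}\to0$. Thus $g(r,k)\ge(1-o(1))X/(1+\eta)$.

For the upper bound, let
\[
h=\lfloor(1-3\eta)(D-1)\rfloor,\qquad s=r-\lceil\eta\min\{r,k-r\}\rceil.
\]
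By Proposition \ref{prop:big}, the columns with $|B_j|>h$ contribute at most $k/(h+1)=(1+o(1))X/(1-3\eta)$. Since $h=o(r)$, Proposition \ref{prop:few} applies to the other columns. We have $U\le2+k/(\eta r)=X^{o(1)}$ and $k-s\le2(k-r)\le X^{1+o(1)}$. For large $k$,
\[
\frac{k-s}{s-h}\le\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)\frac{k-r}r\le(1+3\eta)\frac{k-r}r.
\]
By Bernoulli's inequality and \eqref{eq:X},
\[
\beta(s,h)\le\Big(1+\frac{k-s}{s-h}\Big)^h\le(k/r)^{(1+3\eta)h}\le X^{1-9\eta^2}.
\]
So the columns with $|B_j|\le h$ contribute at most $X^{1-9\eta^2/2+o(1)}=o(X)$. As $\eta$ was arbitrary, $g(r,k)=(1+o(1))X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) The assumptions say that $k\rho^{d-1}\to\infty$ and $k\rho^d\le d$. Hence $d-1\le D\le d$ for large $k$, and \eqref{eq:hat} at the integer $d-1$ shows that $D\to d$. We have $r^2/k\le2$ if $d=2$, and $r^2/k\to\infty$ if $d\ge3$. So Theorem \ref{thm:main} applies.

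(ii) Here $r^2/k\to\infty$, and \eqref{eq:X} forces $D\to\infty$. Taking logarithms in \eqref{eq:X} gives $(1-1/D)L\le X\ln X\le L$. Since $L\ge k-r\to\infty$, it follows that $X=(1+o(1))L/\ln L$.
\end{proof}

\end{document}
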